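# ESCAPE, BOUNDEDNESS AND CONVERGENCE OF AVERAGED TSENG STEPS FOR TWO PROBLEMS WITH NO COMMON SOLUTION

Claude

*Autonomous unpublished manuscript*

*Guan, Tang and Xie average two self-adaptive Tseng steps to find a common solution of a monotone inclusion and a pseudomonotone variational inequality. We study their algorithm, with Lipschitz forward operators and summable inertia, assuming only that each problem is solvable. The iterates grow at most like $\sqrt n$, and for convergent weights we find the best constant. For monotone data in a separable Hilbert space, two disjoint solution sets force bounded iterates exactly when their recession cones meet in a subspace of finite codimension, and every bounded run yields a hyperplane that strongly separates the sets. For $\eta$-strongly monotone, $L$-Lipschitz forward operators and convergent weights, we find the largest step-size bound, uniform in the weights, below which the iterates converge. It behaves like $\eta/(2L^2)$ as $\eta/L\to0$. We also give an affine example in which the self-adaptive step size converges to the boundary of stability and the iterates oscillate forever.*

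**Keywords:** Tseng splitting, inconsistent problems, monotone inclusion, variational inequality, recession cone

**MSC2020:** 47H05, 47H09, 47J25, 65K15.

## 1. Introduction

In what follows, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We write $P_C$ for the projection, $N_C$ for the normal cone and $\operatorname{rec}C=\{e: C+e\subset C\}$ for the recession cone. We identify $\mathbb C$ with the Euclidean plane. A mapping $F:H\to H$ is

(a) $\eta$-strongly monotone if $\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2$ for all $x,y$, and monotone if this holds with $\eta=0$;

(b) pseudomonotone if $\langle Fx,y-x\rangle\ge0$ always implies $\langle Fy,y-x\rangle\ge0$;

(c) averaged if $F=(1-r)I+rR$ with $r\in(0,1)$ and $R$ nonexpansive.

Given $A,F:H\to H$ and $B:H\to2^H$, consider the monotone inclusion problem and the variational inequality problem
$$0\in(A+B)x,\qquad\qquad 0\in(F+N_C)x .$$
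Their solution sets are denoted by $\Omega$ and $V$.

In 2000, Tseng [1] solved the first problem, for $L$-Lipschitz $A$, by iterating
$$T_tx=y-t(Ay-Ax),\qquad y=(I+tB)^{-1}(x-tAx),\tag{1}$$
with $0<t<1/L$. Let $S_t$ be the same operator built from $(F,N_C)$. In 2025, Guan, Tang and Xie [2] proposed
$$u_{n+1}=\theta_nT_{\lambda_n}w_n+(1-\theta_n)S_{\xi_n}w_n,\tag{2}$$
where $w_n$ is a double inertial extrapolation and $\lambda_n,\xi_n$ are self-adaptive. Their weak convergence theorem assumes $\Omega\cap V\ne\emptyset$. This assumption is fragile: if both solutions are unique, an arbitrarily small change of the data can destroy it. We therefore ask:

*What does (2) do when both problems are solvable but have no common solution?*

For projections and resolvents the corresponding question is classical. Alternating and parallel projections onto two convex sets converge weakly when the distance between the sets is attained, and are unbounded otherwise [3, 4]. Compositions of two resolvents are treated in [5]. A convex combination of firmly nonexpansive mappings with fixed points is asymptotically regular [6], so its orbits are $o(n)$. Rates of asymptotic regularity for compositions are given in [7, 8], and range conditions for the existence of a fixed point of the average in [9]. Certificates of infeasibility have been extracted from splitting iterates in [10].

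All these works use nonexpansiveness. However, Gorbunov, Loizou and Gidel [11] showed that (1) can expand distances even when $B=0$. We know of no earlier analysis of (2) without a common solution. We obtain four results.

1. The iterates are $O(\sqrt n)$. For convergent weights we find the optimal constant, which is attained in $\mathbb R^3$ (Theorem 3.1).
2. For monotone $F$ and separable $H$, we characterize the pairs of disjoint solution sets that force boundedness (Theorem 3.2).
3. For strongly monotone $A$ and $F$, we find the sharp step-size bound for convergence, uniform over convergent weights (Theorem 3.3).
4. For affine monotone $A$ and $F$ and a constant weight, bounded runs with small constant steps converge weakly, while self-adaptive runs need not (Theorem 3.4).

## 2. Preliminaries

The following three lemmas will be used.

**Lemma 2.1.** ([12]) *Let $A:H\to H$ be monotone and Lipschitz and let $B$ be maximally monotone. Then $A+B$ is maximally monotone, and its graph is sequentially closed in the weak$\times$strong topology. Moreover, $t\mapsto(I+tB)^{-1}x$ is continuous on $(0,\infty)$.*

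**Lemma 2.2.** ([12, 13, 14]) *If $R=I-T$ satisfies $\|Rx-Ry\|^2\le\kappa\langle Rx-Ry,x-y\rangle$ for all $x,y$, with $0<\kappa<2$, then $T$ is averaged. Convex combinations of averaged mappings are averaged. If $U:H\to H$ is averaged, $\{u_n\}$ is bounded and $\sum\|u_{n+1}-Uu_n\|<\infty$, then $\{u_n\}$ converges weakly to a fixed point of $U$.*

In the last statement the orbits of $U$ are bounded, so $U$ has a fixed point by [13], and [14] applies.

**Lemma 2.3.** *Let $\|k\|\le r\|x\|$ with $0<r<1$. Then $\|x-k\|\ge(1-r)\|x\|$ and*
$$\|x-k\|^2\le(1+r)\langle x-k,x\rangle .$$
*If also $\langle k,x\rangle\ge0$, then $1+r$ may be replaced by $1+r^2$.*

*Proof.* The first claim is the triangle inequality. For the others, take $\|x\|=1$ and put $t=\langle k,x\rangle\ge-r$. The right side minus the left side is at least $(1-r)(r+t)$ in the first case and $(1-r^2)t$ in the second. $\square$

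## 3. Main results

Our standing assumptions are as follows.

(C1) $A$ is monotone and $L_1$-Lipschitz, and $B$ is maximally monotone.

(C2) $F$ is pseudomonotone and $L_2$-Lipschitz.

(C3) $\Omega\neq\emptyset$ and $V\ne\emptyset$.

Put $d=\inf\{\|p-q\|:p\in\Omega,\ q\in V\}$.

**Algorithm 1.** ([2]) Choose $\mu,\rho\in(0,1)$, $\lambda_1,\xi_1>0$, summable nonnegative sequences $\{\alpha_n\},\{\beta_n\},\{\tau_n\}$, weights $\theta_n$ in a compact subinterval of $(0,1)$, and $u_{-1},u_0,u_1\in H$.

**Step 1.** Set
$$w_n=u_n+\alpha_n(u_n-u_{n-1})+\beta_n(u_{n-1}-u_{n-2}),$$
$$y_n=(I+\lambda_nB)^{-1}(w_n-\lambda_nAw_n),\qquad z_n=P_C(w_n-\xi_nFw_n).$$

**Step 2.** Set $u_{n+1}=w_n-a_n-b_n$, where
$$a_n=\theta_n[w_n-y_n-\lambda_n(Aw_n-Ay_n)],\qquad b_n=(1-\theta_n)[w_n-z_n-\xi_n(Fw_n-Fz_n)].$$

**Step 3.** Reading a quotient with zero denominator as $+\infty$, set
$$\lambda_{n+1}=\min\Big\{\frac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \lambda_n+\tau_n\Big\},\qquad \xi_{n+1}=\min\Big\{\frac{\rho\|u_n-z_n\|}{\|Fu_n-Fz_n\|},\ \xi_n\Big\}.$$

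A *run* is any sequence $\{u_n\}$ generated in this way. The proofs in [2] use $w_n$ in place of $u_n$ in the last quotient, and everything below holds for both versions.

Since $\lambda_n\ge\min\{\lambda_1,\mu/L_1\}$ and $\lambda_{n+1}\le\lambda_n+\tau_n$, we have $\lambda_n\to\lambda>0$. Likewise $\xi_n\to\xi>0$ (see [2, Lemma 3.1]). If $\tau_n\equiv0$, $\lambda_1L_1\le\mu$ and $\xi_1L_2\le\rho$, both step sizes are constant.

By construction, $a_n\in\theta_n\lambda_n(A+B)y_n$ and $b_n\in(1-\theta_n)\xi_n(F+N_C)z_n$. Monotonicity and pseudomonotonicity give
$$\langle a_n,y_n-p\rangle\ge0,\qquad\langle b_n,z_n-q\rangle\ge0\qquad(p\in\Omega,\ q\in V).\tag{3}$$

Write $\varepsilon_n=\|w_n-u_n\|$ and $\pi_n=\alpha_n+\beta_n$. A bar denotes the mean over $1\le n\le N$, as in $\bar a_N=\frac1N\sum_{n\le N}a_n$. The letter $c$ denotes positive constants independent of $n$ and $N$. Finally, put
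$$\kappa_1=1+\mu^2,\qquad \kappa_2=\begin{cases}1+\rho^2,&F\text{ monotone},\\ 1+\rho,&\text{otherwise}.\end{cases}$$

**Lemma 3.1.** *Fix $\kappa_i'\in(\kappa_i,2)$ for $i=1,2$, and put*
$$Q_n=\frac{2\|a_n\|^2}{\theta_n\kappa_1'}+\frac{2\|b_n\|^2}{(1-\theta_n)\kappa_2'}-\|a_n+b_n\|^2,\qquad \Delta_n=2\langle a_n,y_n\rangle+2\langle b_n,z_n\rangle+Q_n .$$
*Then $Q_n\ge\gamma(\|a_n\|^2+\|b_n\|^2)$ for some $\gamma>0$, and $\Delta_n\ge-c$. For all large $n$,*
$$\|w_n-y_n\|+\|w_n-z_n\|\le c(\|a_n\|+\|b_n\|+\varepsilon_n),\tag{4}$$
$$\|u_{n+1}\|^2\le\|w_n\|^2-\Delta_n+c\varepsilon_n^2.\tag{5}$$

*Proof.* The bound on $Q_n$ follows from $\|a+b\|^2\le\|a\|^2/\theta_n+\|b\|^2/(1-\theta_n)$ and $\kappa_i'<2$. Together with (3), it gives $\Delta_n\ge-c$.

Choose $r_1\in(\mu,1)$ and $r_2\in(\rho,1)$ for which the applicable constants in Lemma 2.3 are $\kappa_1'$ and $\kappa_2'$. Since $\lambda_n/\lambda_{n+1}\to1$, Step 3 gives $\lambda_n\|Aw_n-Ay_n\|\le r_1\|w_n-y_n\|$ for large $n$. Hence
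$$\|w_n-y_n\|\le c\|a_n\|,\qquad \langle a_n,w_n-y_n\rangle\ge\frac{\|a_n\|^2}{\theta_n\kappa_1'} .$$
Step 3 also gives $\xi_n\|Fw_n-Fz_n\|\le(\rho+o(1))\|w_n-z_n\|+c\varepsilon_n$. So, for large $n$, either Lemma 2.3 applies with $r_2$, or $\|w_n-z_n\|\le c\varepsilon_n$ and therefore $\|b_n\|\le c\varepsilon_n$. In both cases
$$\|w_n-z_n\|\le c(\|b_n\|+\varepsilon_n),\qquad\langle b_n,w_n-z_n\rangle\ge\frac{\|b_n\|^2}{(1-\theta_n)\kappa_2'}-c\varepsilon_n^2 .$$
This proves (4). Expanding $\|w_n-a_n-b_n\|^2$ gives (5). $\square$

**Lemma 3.2.** *We have $\|u_n\|=O(\sqrt n)$, $\sum_{n\le N}\varepsilon_n=o(\sqrt N)$ and $\bar a_N+\bar b_N\to0$. For each $p\in\Omega$ and $q\in V$,*
$$\frac{\|u_{N+1}\|^2}{N}+\bar Q_N\le2\langle\bar a_N,q-p\rangle+o(1).\tag{6}$$
*The sequences $\{\bar a_N\}$ and $\{\bar Q_N\}$ are bounded.*

*Proof.* Let $M_n=\max_{k\le n}\|u_k\|$, so that $\varepsilon_n\le2\pi_nM_n$. By (5), $M_{n+1}^2\le(1+c\pi_n)M_n^2+c$, and hence $M_n^2=O(n)$. Kronecker's lemma gives $\sum_{n\le N}\varepsilon_n=o(\sqrt N)$. Consequently
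$$\sum_{n\le N}(a_n+b_n)=O(\sqrt N),\qquad\sum_{n\le N}\big(\big|\|w_n\|^2-\|u_n\|^2\big|+\varepsilon_n^2\big)=o(N).$$
Summing (5) and using (3) now yields (6). The last claim follows from (6), because $\bar Q_N\ge\gamma\|\bar a_N\|^2$. $\square$

The next lemma adds a drift to a monotone operator without destroying monotonicity. It is the source of our unbounded monotone examples.

**Lemma 3.3.** *Let $Z$ be nonempty, closed and convex. Let $D:H\to H$ be Lipschitz, and let $\omega:H\to[0,\infty)$ satisfy $\omega^{-1}(0)=Z$ and*
$$\|Dx\|\le c\,\omega(x),\qquad\langle Dx-Dx',x-x'\rangle\ge(\omega(x)-\omega(x'))^2\qquad(x,x'\in H).\tag{7}$$
*Let $h\in H$ satisfy $\sup_Z\langle h,\cdot\rangle<\infty$, and define*
$$s(x)=\sup_Z\langle h,\cdot\rangle-\langle h,x\rangle,\qquad\psi(x)=\max_{0\le k\le1}\big(2k\omega(x)-k^2s(x)\big),\qquad Gx=Dx+\psi(x)h .$$

*(1) We have $\psi\ge0$ and $\psi^{-1}(0)=D^{-1}(0)=Z$, and $G$ is monotone and Lipschitz.*

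*(2) The pair $D=I-P_Z$, $\omega=\operatorname{dist}(\cdot,Z)$ satisfies (7), and $\langle Dx,e\rangle\le0$ for $e\in\operatorname{rec}Z$. If $\langle h,e\rangle<0$ for one such $e$, then $c^{-1}\omega(x)\le\|Gx\|\le c\,\omega(x)$ for all $x$.*

*Proof.* (1) By (7), $\omega$ is Lipschitz and $D^{-1}(0)=Z$. Thus $\psi$ and $G$ are Lipschitz. Taking $k=0$ shows $\psi\ge0$. On $Z$ we have $\omega=0$ and $s\ge0$, so $\psi=0$. Outside $Z$, a small $k>0$ shows $\psi>0$.

Let $t=s(x)-s(x')\ge0$ and $r=\omega(x)-\omega(x')$, and let $k$ attain the maximum at $x$. Then $\psi(x)-\psi(x')\le2kr-k^2t$, so
$$\langle Gx-Gx',x-x'\rangle\ge r^2-t(2kr-k^2t)=(r-kt)^2\ge0 .$$

(2) Firm nonexpansiveness of $I-P_Z$ gives (7), and $P_Zx+e\in Z$ gives $\langle Dx,e\rangle\le0$. Hence $\langle Gx,e\rangle\le\psi(x)\langle h,e\rangle$, so $\psi(x)\le c\|Gx\|$. It follows that $\omega(x)=\|Gx-\psi(x)h\|\le c\|Gx\|$. The reverse bound holds because $G$ is Lipschitz and vanishes on $Z$. $\square$

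For $0<\eta<L$, define
$$\lambda_*=\frac{\eta}{L^2-\eta^2+\sqrt{L^4-\eta^2L^2+\eta^4}} .$$
This is the positive root of $\eta L^2t^2+2(L^2-\eta^2)t-\eta$, and $\lambda_*<1/L$. For $t>0$ and $m=t\eta$, the number
$$\delta(t)=\frac{m(1+2m)}{2+m}-t^2L^2$$
has the sign of $\lambda_*-t$.

**Lemma 3.4.** *Let $A$ be $\eta$-strongly monotone and $L$-Lipschitz, and let $0<t<\lambda_*$. Then $\|T_tu-T_tu'\|^2\le(1-\delta(t))\|u-u'\|^2$ for all $u,u'$.*

*Proof.* Put $x=u-u'$ and $f=t(Au-Au')$. Let $y$ be the difference of the two resolvent values in (1), and let $g$ be the difference of the values of $tA$ at those two points. Then $T_tu-T_tu'=y-g+f$, and $\langle x-f-y,y\rangle\ge0$ because $B$ is monotone.

Note that $m<1$, and put $r=(1-m)/(1+2m)$. Expansion verifies the identity
$$\begin{aligned}\|x\|^2-\|y-g+f\|^2={}&2\langle x-f-y,y\rangle+\frac{\|y+g-(1+m)(x-f)\|^2}{2(1+m)}\\&+\frac{\|y-g-r(x+f)\|^2}{2r}+\Phi+\Psi,\end{aligned}$$
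where
$$\Phi=\|x\|^2-\|f\|^2-\frac{1+m}2\|x-f\|^2-\frac r2\|x+f\|^2,$$
$$\Psi=2\|y\|^2-\Big(1+\frac1{2r}\Big)\|y-g\|^2-\frac{\|y+g\|^2}{2(1+m)} .$$

In $\Phi$, the coefficient of $\langle x,f\rangle$ is positive and that of $\|f\|^2$ is less than $-1$. Substitute $m\|x\|^2$ for $\langle x,f\rangle$ and $\frac{m(1+2m)}{2+m}\|x\|^2$ for $\|f\|^2$. Then $\|x-f\|^2$ and $\|x+f\|^2$ become
$$\frac{2(1-m)}{2+m}\|x\|^2\qquad\text{and}\qquad\frac{2(1+m)(1+2m)}{2+m}\|x\|^2,$$
and $\Phi$ becomes $0$. Since $\langle x,f\rangle\ge m\|x\|^2$ and $\|f\|\le tL\|x\|$, we obtain $\Phi\ge\delta(t)\|x\|^2$.

In $\Psi$, the coefficient of $\langle y,g\rangle$ is positive and that of $\|g\|^2$ is negative. The same substitution makes $\Psi$ vanish, so $\Psi\ge0$. $\square$

**Theorem 3.1.** *Assume (C1)–(C3).*

*(1) Every run satisfies $\|u_n\|=O(\sqrt n)$, and $\|u_n\|=o(\sqrt n)$ if $d=0$.*

*(2) If $\theta_n\to\theta$, then*
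$$\limsup_{n\to\infty}\frac{\|u_n\|^2}{n}\le\frac{Kd^2}{2},\qquad\text{where}\quad\frac1K=\frac1{\theta\kappa_1}+\frac1{(1-\theta)\kappa_2}.\tag{8}$$

*(3) For all $\mu,\rho,\theta,\{\alpha_n\},\{\beta_n\}$, and for both values of $\kappa_2$, equality holds in (8) for a run with $\theta_n\equiv\theta$ and $\tau_n\equiv0$ on a problem in $\mathbb R^3$ with $d>0$.*

*Proof.* (1) By (6) and $\bar Q_N\ge\gamma\|\bar a_N\|^2$, we have $\limsup\|u_n\|^2/n\le\|q-p\|^2/\gamma$. Take the infimum over $p$ and $q$.

(2) The means of $\|a_n\|^2+\|b_n\|^2$ are bounded. Hence replacing $\theta_n$ by $\theta$ in $Q_n$ changes $\bar Q_N$ by $o(1)$. After this replacement, $Q_n$ is a fixed positive definite quadratic form in $(a_n,b_n)$. Jensen's inequality and $\bar a_N+\bar b_N\to0$ give
$$\bar Q_N\ge\frac{2}{K'}\|\bar a_N\|^2-o(1),$$
where $K'$ is defined like $K$ from $\kappa_1',\kappa_2'$. By (6), $\limsup\|u_n\|^2/n\le K'\|q-p\|^2/2$. Now let $\kappa_i'\downarrow\kappa_i$ and $\|q-p\|\to d$.

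(3) Let $H=\mathbb R\times\mathbb C$ and $Z=\{(s,v):s\ge0,\ \operatorname{Re}v\ge2\}$. Let $G$ be given by Lemma 3.3(2) with $h=(-1,0)$ and $e=(1,0)$. Then
$$G(s,v)=(-1/s,-1)\qquad\text{when } s\ge1,\ \operatorname{Re}v=1 .$$
Put $A(s,v)=(0,i\mu v)$ and $B=(K/\theta)G-A$. Since $A$ is skew, $B$ is monotone and Lipschitz, hence maximally monotone, and $\Omega=Z$. The second problem is chosen as follows.

- *Monotone case.* Take $C=H$, $F(s,v)=(0,i\rho v)$ and $v_*=K/[(1-\theta)(\rho^2+i\rho)]$. Then $V=\mathbb R\times\{0\}$.
- *Pseudomonotone case.* Take $C=\{\operatorname{Re}v\ge0\}$, $F(s,v)=(0,\,2+\rho(2-\operatorname{Re}v)_+)$ and $v_*=K/[(1-\theta)(1+\rho)]\in(0,1)$. This $F$ is a positive function times a fixed vector, so it is pseudomonotone, and $V=\{\operatorname{Re}v=0\}$.

In both cases $d=2$ and $\operatorname{Re}v_*=K/[(1-\theta)\kappa_2]$. With $\lambda_1=\xi_1=1$, the step sizes remain equal to $1$.

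Suppose that $w_n=(\sigma_n,v_*)$ with $\sigma_n\ge1$. Direct substitution gives $b_n=(0,K)$. The equation $(I-A)(w_n-y_n)=(K/\theta)Gy_n$, which defines $y_n$, is solved by
$$y_n=\Big(\sigma_n',\ v_*+\frac K{\theta(1-i\mu)}\Big),\qquad\sigma_n'=\sigma_n+\frac K{\theta\sigma_n'},\quad\sigma_n'>0,$$
because the second coordinate has real part $1$. Thus $a_n=(-K/\sigma_n',-K)$ and $u_{n+1}=(\sigma_n+K/\sigma_n',v_*)$.

Start from $u_{-1}=u_0=u_1=(1,v_*)$. By induction, $u_n=(s_n,v_*)$ with $s_n$ nondecreasing and $\sigma_n\ge s_n$. Moreover,
$$s_{n+1}^2\ge s_n^2+\frac{2K\sigma_n}{\sigma_n+K/\theta}.$$
Hence $s_n\to\infty$ and $\liminf s_n^2/n\ge2K=Kd^2/2$. $\square$

**Corollary 3.1.** *Let $F$ be monotone, let $\Omega\cap V=\emptyset$, and let the run be bounded. Then every weak cluster point $a$ of the bounded sequence $\{\bar a_N\}$ satisfies*
$$\sup_{p\in\Omega}\langle a,p\rangle<\inf_{q\in V}\langle a,q\rangle .$$
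*In particular, neither $\bar a_N$ nor $\bar b_N$ tends to $0$.*

*Proof.* Here $\varepsilon_n\to0$. If $a_n\to0$ and $b_n\to0$ along a common subsequence, then (4) and Lemma 2.1 would place a weak cluster point of $\{w_n\}$ in $\Omega\cap V$. So $\liminf Q_n>0$. By (6), $2\langle a,q-p\rangle\ge\liminf Q_n$ for all $p\in\Omega$ and $q\in V$. $\square$

**Theorem 3.2.** *Let $H$ be separable, let $Z_1,Z_2\subset H$ be disjoint, nonempty, closed and convex, and put $W=\operatorname{rec}Z_1\cap\operatorname{rec}Z_2$. Consider all problems satisfying (C1)–(C3) with $F$ monotone, $\Omega=Z_1$ and $V=Z_2$.*

*(1) If $W$ is a linear subspace of finite codimension, every run of every such problem is bounded.*

*(2) Otherwise there is such a problem, with $B=0$ and $C=H$, all of whose runs are unbounded.*

*(3) If $W$ is not a linear subspace and $d>0$, this problem can be chosen so that every run satisfies $\liminf\|u_n\|/\sqrt n>0$.*

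*Proof.* (1) Let $P$ be the projection onto the finite-dimensional space $W^\perp$, and fix $p\in\Omega$. If $x^*\in(A+B)x$, then $\langle x^*,x-p-e\rangle\ge0$ for all $e\in W$, so $x^*\perp W$. The same holds for $F+N_C$. Hence $u_{n+1}-w_n\perp W$, and (5) becomes
$$\|Pu_{n+1}\|^2\le\|Pw_n\|^2-\Delta_n+c\varepsilon_n^2.\tag{9}$$

We claim that $\|Pw_n\|\le c(1+\varepsilon_n)$ whenever $\Delta_n<0$. If not, pass to a subsequence with $\Delta_n<0$ and $\|Pw_n\|/(1+\varepsilon_n)\to\infty$. By (3) and the lower bound on $Q_n$, the quantities $a_n$, $b_n$, $\langle a_n,y_n\rangle$ and $\langle b_n,z_n\rangle$ are bounded along it. By (4), we may assume that $Py_n/\|Pw_n\|$ and $Pz_n/\|Pw_n\|$ converge to the same unit vector $e\in W^\perp$.

Put $\hat a_n=a_n/(\theta_n\lambda_n)$. For $x^*\in(A+B)x$, monotonicity gives
$$\langle x^*,Py_n\rangle=\langle x^*,y_n\rangle\le\langle x^*-\hat a_n,x\rangle+\langle\hat a_n,y_n\rangle=O(1).$$
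Thus $\langle x^*,e\rangle\le0$, and so $\langle x^*,x-p-e\rangle\ge0$ for every $p\in\Omega$. By maximality, $e\in\operatorname{rec}\Omega$. In the same way $e\in\operatorname{rec}V$. Then $e\in W\cap W^\perp$, a contradiction.

The claim, (9) and $\Delta_n\ge-c$ give a constant $R$ such that $\|Pu_{n+1}\|\le\max\{\|Pu_n\|,R\}+c\varepsilon_n$ for large $n$. Put
$$X_n=\max\{\|Pu_n\|,R\}+\|(I-P)u_n\|.$$
Then $X_{n+1}\le X_n+c\pi_n\max_{k\le n}X_k$ for large $n$, so $\{X_n\}$ is bounded.

(2) We construct a pair $(D_i,\omega_i)$ satisfying (7) for each $Z_i$. For one index $i_0$ we also choose a vector $h$, and we let $s,\psi,G$ be given by Lemma 3.3 for $Z=Z_{i_0}$ and $\omega=\omega_{i_0}$. We then take $(A,F)=(G,D_2)$ if $i_0=1$, and $(A,F)=(D_1,G)$ if $i_0=2$.

Since $B=0$ and $C=H$, we have $a_n=\theta_n\lambda_nAy_n$ and $b_n=(1-\theta_n)\xi_nFz_n$. Put $x_n=y_n$ if $i_0=1$ and $x_n=z_n$ if $i_0=2$. In each of the two cases below we show that $G^{-1}(0)=Z$ and that a bounded run satisfies
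$$\frac1N\sum_{n\le N}\psi(x_n)\to0.\tag{10}$$
This suffices. Indeed, for a bounded run, $2k\omega(x_n)\le\psi(x_n)+ck^2$ for all $k\in(0,1]$. By (10), the means of $\omega(x_n)$ tend to $0$, and hence so do those of $\|Gx_n\|$. This contradicts Corollary 3.1.

*Case 1: $W$ is not a subspace.* Choose a unit vector $e\in W$ and an index $i_0$ with $-e\notin\operatorname{rec}Z$. There is $x\in Z$ with $x-e\notin Z$. Separating $x-e$ from $Z$ gives $h$ with $\sup_Z\langle h,\cdot\rangle<\infty$ and $\langle h,e\rangle<0$.

Take $D_i=I-P_{Z_i}$ and $\omega_i=\operatorname{dist}(\cdot,Z_i)$. By Lemma 3.3(2), $G^{-1}(0)=Z$ and $\langle a_n+b_n,e\rangle\le-c^{-1}\psi(x_n)$. Therefore every run satisfies
$$\langle u_{N+1}-u_1,e\rangle\ge c^{-1}\sum_{n\le N}\psi(x_n)-o(\sqrt N).\tag{11}$$
For a bounded run this implies (10).

*Case 2: $W$ is a subspace of infinite codimension.* By separability we can write
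$$Z_i=\bigcap_{j\in J_i}\{x:\langle h_j,x\rangle\le\sigma_j\},\qquad\|h_j\|+|\sigma_j|\le1,$$
where $J_1,J_2$ partition $\mathbb N$. Then $W=\{e:\langle h_j,e\rangle\le0\text{ for all }j\}$. Being a subspace, $W$ is the orthogonal complement of the $h_j$. Hence, for some $i_0$, the vectors $h_j$ with $j\in J_{i_0}$ span an infinite-dimensional space.

Let $E_k=\operatorname{span}\{h_1,\dots,h_k\}$. In the nonnegative cone of $\ell^1(J_{i_0})$, the set of $(t_j)$ with $\sum t_jh_j\in E_k$ is closed. It has empty interior, since we can increase a coefficient with $h_j\notin E_k$. By Baire's theorem, there is a vector $h=\sum t_jh_j$ of this form with $d_k:=\operatorname{dist}(h,E_k)>0$ for all $k$. Also $\sup_Z\langle h,\cdot\rangle\le\sum t_j<\infty$.

Put $\nu_j=2^{-j}d_j$ and $Y=\{\sum_j\nu_jv_jh_j:v\in\ell^\infty\}$. Since $d_j$ is nonincreasing, the element of $Y$ given by $v$ lies within $2^{-k}d_k\|v\|_\infty$ of $E_k$. Therefore $h\notin Y$. Define
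$$D_ix=\sum_{j\in J_i}\nu_j(\langle h_j,x\rangle-\sigma_j)_+h_j,\qquad\omega_i(x)^2=\sum_{j\in J_i}\nu_j(\langle h_j,x\rangle-\sigma_j)_+^2 .$$
The mappings $D_i$ are Lipschitz. Condition (7) follows from the Cauchy–Schwarz inequality and $(t_+-t'_+)(t-t')\ge(t_+-t_+')^2$. Since $D_i$ takes values in $Y$ and $h\notin Y$, the equation $Gx=0$ forces $\psi(x)=0$. So $G^{-1}(0)=Z$.

For a bounded run,
$$\bar a_N+\bar b_N=\sum_j\nu_jv_{N,j}h_j+r_Nh,$$
where the $v_{N,j}$ and $r_N$ are uniformly bounded and $r_N\ge(cN)^{-1}\sum_{n\le N}\psi(x_n)$. The left side tends to $0$. If $r_N$ had a positive cluster point, a diagonal subsequence and dominated convergence would give $h\in Y$. Thus $r_N\to0$, which proves (10).

(3) Use the problem of Case 1. By Lemma 3.3(2) and (4), for large $n$,
$$d\le\operatorname{dist}(y_n,\Omega)+\|y_n-z_n\|+\operatorname{dist}(z_n,V)\le c(\|a_n\|+\|b_n\|+\varepsilon_n).$$
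Hence $\liminf\bar Q_N>0$. By Lemma 3.2, both $\|\bar a_N\|$ and $\|\bar b_N\|$ are eventually bounded away from $0$. Since $\|Gx\|\le c\,\omega(x)$, there is $r>0$ with $\sum_{n\le N}\omega(x_n)\ge rN$ for large $N$.

We also have $s(x_n)=O(\sqrt n)$, so
$$\sum_{n\le N}\psi(x_n)\ge2krN-ck^2N^{3/2}\qquad(0\le k\le1).$$
For $k=r/(c\sqrt N)$ the right side equals $r^2\sqrt N/c$. Now apply (11). $\square$

**Remark 3.1.** Theorem 3.2(1) fails for pseudomonotone $F$. In $\mathbb R^2$, take $A=0$, $B=N_{\mathbb R\times\{-1\}}$, $C=\mathbb R^2$ and
$$F(s,v)=\frac{r\,(v,-s)}{\max\{1,\|(s,v)\|\}},\qquad r=\min\{\rho,1/4\}.$$
This mapping is $r$-Lipschitz. It is pseudomonotone, being a positive function times a monotone mapping, and $V=W=\{0\}$.

Take $\theta_n\equiv1/2$, $\xi_1=1$ and no inertia. The half-plane $v\le-3/4$ is invariant, and for $u_n$ in it the second coordinate of $z_n$ is at most $-1/2$. So the first coordinate of $u_n$ increases by at least $r/(4\max\{1,\|z_n\|\})$ at each step, and the run is unbounded.

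**Theorem 3.3.** *Let $0<\eta<L$, and consider problems in which $A$ and $F$ are $\eta$-strongly monotone and $L$-Lipschitz.*

*(1) Suppose that $\theta_n\to\theta$ and that the limiting step sizes satisfy $\lambda,\xi<\lambda_*$, as they do when $\lambda_1+\sum\tau_n<\lambda_*$ and $\xi_1<\lambda_*$. Then the run converges strongly to the unique fixed point of $\theta T_\lambda+(1-\theta)S_\xi$.*

*(2) Let $\lambda_*<t<1/L$, $\mu,\rho\ge tL$, $\tau_n\equiv0$ and $\sum\pi_n\le1/10$. Then there are such a problem in $\mathbb R^2$, a constant weight, and a bounded run with $\lambda_n\equiv\xi_n\equiv t$ that does not converge.*

*Proof.* (1) By Lemma 3.4, the limiting mapping and, for large $n$, the mappings $U_n=\theta_nT_{\lambda_n}+(1-\theta_n)S_{\xi_n}$ are contractions with a common constant $r<1$. Let $u$ be the fixed point of the limiting mapping. By Lemma 2.1, $U_nu\to u$. Thus
$$\|u_{n+1}-u\|\le r(1+2\pi_n)\max_{n-2\le k\le n}\|u_k-u\|+o(1).$$
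It follows first that the run is bounded, and then that $\limsup\|u_n-u\|=0$.

(2) We work in $\mathbb C$. Put $m=t\eta$ and
$$P(k)=|1-k|^2,\qquad \ell(k)=P(k)/2+|k+P(k)/2|.$$
At $k=m+i\sqrt{t^2L^2-m^2}$ we have
$$|k+P(k)/2|^2-(1-P(k)/2)^2=-(2+m)\delta(t)>0,$$
so $\ell(k)>1$. By continuity, we can fix $k$ with $\operatorname{Re}k>m$, $|k|<tL$, $\operatorname{Im}k>0$ and $\ell(k)>1$. Let $\nu$ be the unit complex number in the direction of $k+P(k)/2$, and put $j=(1+\nu)/2$. Then $\operatorname{Re}(1/j)=1$ and $k+P(k)j=\ell(k)\nu$.

For large $R$ there is a smooth function $\chi$ from $[0,\infty)$ to the segment $[k,\bar k]$ with $\chi=k$ on $[0,1]$, $\chi=\bar k$ on $[R,\infty)$, and
$$|r\chi'(r)|\le\min\{\operatorname{Re}k-m,\ tL-|k|\}\qquad(r\ge0).$$
Define $tAx=\chi(|x|)x$. Its derivative differs from multiplication by $\chi(|x|)$ by an operator of norm at most $|x|\,|\chi'(|x|)|$. Hence $A$ is $\eta$-strongly monotone and $L$-Lipschitz.

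Define $tBy=(1/j-1)y-(R+2)/j$. This mapping is affine with skew linear part, and $(I+tB)^{-1}x=jx+R+2$. For $|x|\le1$, the point $y$ in (1) is $R+2+j(1-k)x$, so $|y|\ge R$ and
$$T_tx=(1-\bar k)(R+2)+\ell(k)\nu x .$$
Take $C=\mathbb C$ and $Fx=\eta(x-q)$, so that $S_tx=(1-m+m^2)x+m(1-m)q$.

By the intermediate value theorem, there is $\theta\in(0,1)$ for which
$$\zeta=\theta\ell(k)\nu+(1-\theta)(1-m+m^2)$$
has modulus $1$. Note that $\operatorname{Im}\zeta>0$. Choose $q$ so that the constant terms cancel. Then $\theta T_t+(1-\theta)S_t$ is the rotation $x\mapsto\zeta x$ on the unit disc.

Start from $u_{-1}=u_0=u_1=1/2$. Since $\varepsilon_n\le2\pi_n\max_{l\le n}|u_l|$, induction gives $|w_n|\le e^{1/5}/2<1$ and $u_{n+1}=\zeta w_n$. Hence $|u_n|\ge1/2-e^{1/5}/10>1/4$. A limit $u$ would satisfy $u=\zeta u$, which is impossible. $\square$

**Theorem 3.4.** *Let $\theta_n\equiv\theta$ and $\tau_n\equiv0$.*

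*(1) If $A$ and $F$ are affine and monotone, $\lambda_1L_1\le\mu$ and $\xi_1L_2\le\rho$, then every bounded run converges weakly.*

*(2) Let $\alpha_n\equiv\beta_n\equiv0$. For all $\mu,\rho,\theta,\lambda_1,\xi_1$ there is a problem in $\mathbb R^3$, with $A$ linear, $F=0$, and $C$ and the graph of $B$ affine, that has a bounded nonconvergent run. Along this run, $\lambda_n\|A\|$ decreases to $l_*=\sqrt{2/\theta-1}$.*

*Proof.* (1) The step sizes are constant. Let $y,y'$ correspond to $x,x'$ in (1). Put $v=(x-y)-(x'-y')$ and $R=I-T_\lambda$, and let $A_0$ be the linear part of $A$. Then $Rx-Rx'=v-\lambda A_0v$. Since $Rx\in\lambda(A+B)y$, monotonicity and Lemma 2.3 give
$$\langle Rx-Rx',x-x'\rangle\ge\langle Rx-Rx',v\rangle\ge\frac{\|Rx-Rx'\|^2}{1+\mu^2}.$$
So $T_\lambda$ is averaged, and likewise $S_\xi$. A bounded run has $\sum\varepsilon_n<\infty$, and Lemma 2.2 applies.

(2) Let $H=\mathbb R\times\mathbb C$, $L>l_*/\lambda_1$ and $0<\epsilon<1/2$. Take $A(s,v)=(0,iLv)$, $F=0$ and $C=\{0\}\times\mathbb C$. Let $B(1,v)=\mathbb R\times\{-i(1-\epsilon)Lv\}$, and let $B(s,v)=\emptyset$ for $s\ne1$. Then $\Omega=\{(1,0)\}$ and $V=C$, so all runs are bounded by Theorem 3.2(1).

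Start from $u_1=(\theta,v_1)$ with $v_1\neq0$, and put $l_n=\lambda_nL$. Then $u_n=(\theta,v_n)$ and $u_n-y_n=(\theta-1,g_n)$, where
$$g_n=\frac{i\epsilon l_n}{1-i(1-\epsilon)l_n}\,v_n,\qquad v_{n+1}=v_n-\theta(1-il_n)g_n .$$
The vector $(1-il_n)g_n=i\epsilon l_n(v_n-g_n)$ is orthogonal to $v_n-g_n$. Therefore
$$|v_{n+1}|^2=|v_n|^2+\theta^2X_n|g_n|^2,\qquad X_n=l_n^2-l_*^2.\tag{12}$$
With $c_0=l_*^2-\mu^2>0$, Step 3 reads
$$X_{n+1}=\min\{X_n,Y_n\},\qquad Y_n=\frac{\mu^2(1-\theta)^2}{|g_n|^2}-c_0 .$$

Choose $\epsilon$ so small that $(1-8\epsilon^2c_0)/(1+4\epsilon^2X_1)\ge1/2$, and then $v_1$ so small that $X_1\le2Y_1$. We claim that $0<X_n\le2Y_n$ for all $n$. Assume this for some $n$. The ratio $|g_n|/|v_n|$ is at most $2\epsilon$ and is increasing in $l_n$, while $l_{n+1}\le l_n$. So (12) gives $|g_{n+1}|^2\le(1+4\epsilon^2X_n)|g_n|^2$, and
$$Y_{n+1}\ge\frac{Y_n-4\epsilon^2c_0X_n}{1+4\epsilon^2X_n}\ge\frac{Y_n}2\ge\frac{X_{n+1}}2>0 .$$
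This proves the claim.

Thus $l_n>l_*$ and $|v_n|$ increases, so $|g_n|$ is bounded away from $0$. Since $|v_{n+1}-v_n|\ge\theta|g_n|$, the run does not converge. Finally, boundedness and (12) give $\sum X_n<\infty$, so $l_n\to l_*$. $\square$

**Remark 3.2.** *The results compare with earlier work as follows.*

*(i) Unlike [2], they need no common solution. Unlike [3]–[10], Theorems 3.1 and 3.2 and Corollary 3.1 do not use nonexpansiveness. The telescoping behind the order $\sqrt n$ is that of Novikoff's perceptron argument [15], and Theorem 3.2(1) is a recession argument in the spirit of the existence conditions in [9]. To our knowledge, the sharp constant and the converse for every pair of sets are new. In contrast with projection methods, attainment of the distance does not prevent escape: two parallel rays with the same direction fall under Theorem 3.2(3).*

*(ii) Theorem 3.3 locates the onset of the expansion found in [11], for general $B$. The identity in Lemma 3.4 is a certificate of the kind used in operator splitting performance estimation [16]. As $\eta/L\to0$, we have $\lambda_*\sim\eta/(2L^2)$. This is one quarter of the classical contraction range $t<2\eta/L^2$ of the forward-backward step without Tseng's correction.*

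*(iii) Theorem 3.4(1) is a routine argument, included for contrast (see [11] for $B=0$). By (12), $l_*$ is exactly the stability limit for constant steps in the example of part (2). The drift of the step size to this limit resembles the edge of stability observed for gradient descent in [17].*

## 4. Conclusions

We have analyzed the algorithm of [2] for two solvable problems that need not share a solution. The main outcomes are the optimal escape constant for convergent weights, a geometric criterion for guaranteed boundedness with monotone data in separable spaces, and the sharp weight-independent step-size bound for strongly monotone data.

We have not determined the boundedness criterion for pseudomonotone $F$, or the fastest escape when $W$ is a subspace of infinite codimension. The behavior at the step size $\lambda_*$ itself and the sharp step-size bound for a prescribed weight also remain open.
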